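# Sharp limits on probing the one-step basins of attraction of a recurrent neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basin of a stored pattern is often measured by probing: each bit is flipped with probability $t$, and one records the probability $f(t)$ that one parallel update restores the pattern. We determine what such a measurement can guarantee for $N$ threshold neurons with arbitrary weights. For suitable sparse patterns, the weights of Heerema and van Leeuwen pass probes at all six noise levels used by those authors, yet fail at a level in between. For $\exp(-N^{1/10})\le\epsilon\le1/5$, order $\ln N\,\ln(N/\epsilon)$ levels are necessary and sufficient to pass from failure probability at most $\epsilon$ at the tested levels to at most $3\epsilon$ on all of $[0,1/2]$. The largest possible total variation of $f$ is of order $N^{1/4}\sqrt{\ln N}$, and of order $N^{1/4}$ if only one neuron can err. The curve rises by $\eta$ at most $O(\eta^{-2}\ln^2N)$ times, which is sharp for $N^{-1/4+\alpha}\le\eta\le1-\alpha$ with $\alpha>0$ fixed. These upper bounds fail for recall in two updates.

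## 1. Introduction

A memory is useful only if it can be recalled from an imperfect cue. The cues from which a network recovers a pattern form its basin of attraction. Since a basin is far too large to list, its size is usually estimated by presenting randomly corrupted copies of the pattern.

The dependence of basins on the stability margin was studied by Krauth, Mézard and Nadal [2], and their dependence on training noise by Wong and Sherrington [3]. Heerema and van Leeuwen [1] obtained explicit weights that depend on a basin parameter $b$. They tested these weights with probes of flip probability $0,0.02,\dots,0.1$, counting a probe as recalled when every neuron is correct after one update. They read the flip probability up to which all probes succeed as the size of the basin.

That reading presumes that success at one noise level implies success at lower levels. We show in section 2.2 that this can fail for the weights of [1] themselves. We therefore ask how far the method can be improved. Can finitely many probing levels certify a whole range of noise, and how irregular can the curve between them be?

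Let $f(t)$ be the probability of recall in one update at flip probability $t\in[0,1/2]$, and put $u=1-f$. We call $f$ the *probing curve*. A finite set $\mathcal T\subset[0,1/2]$ is an *$\epsilon$-test* if, for every network of $N$ neurons and every pattern,

$$u\le\epsilon\ \text{ on }\mathcal T\quad\Longrightarrow\quad u\le3\epsilon\ \text{ on }[0,1/2].$$

We count noise levels, not the samples needed to estimate $u$ at each level. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 1.** *Let $N$ be large and $\exp(-N^{1/10})\le\epsilon\le1/5$. The smallest $\epsilon$-test has between $c\ln N\ln(N/\epsilon)$ and $C\ln N\ln(N/\epsilon)$ points. A geometric progression attains the upper bound.*

Now suppose that at most $k\ge1$ neurons can err on any of the $2^N$ probes. One may always take $k=N$. Write $\ell=\ln(ek)$.

**Theorem 2.** *Every probing curve satisfies*

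$$\int_0^{1/2}|f'(t)|\,dt\le C\,N^{1/4}\sqrt\ell. \tag{1}$$

*For large $N$ and every $1\le k\le N$, some network attains this bound up to an absolute constant.*

An *$\eta$-rise* is an interval $[t,t']\subset[0,1/2]$ with $f(t')-f(t)\ge\eta$. On such an interval, more noise gives better recall.

**Theorem 3.** *For $N\ge2$ and $0<\eta<1$, a probing curve has at most*

$$C\,\eta^{-2}\,\ell\,\ln N \tag{2}$$

*non-overlapping $\eta$-rises. Fix $0<\alpha<1/4$. For $N$ large in terms of $\alpha$ and $N^{-1/4+\alpha}\le\eta\le1-\alpha$, some network of $N$ neurons has at least $c_\alpha\eta^{-2}\ln^2N$ of them, where $c_\alpha>0$ depends only on $\alpha$.*

The upper bounds hold for the biased measure of any intersection of $k$ halfspaces in $\{0,1\}^N$. They also hold for an average of probing curves over several patterns. For arbitrary subsets of the cube, the total variation can be of order $\sqrt N$, and we know of no smaller earlier bound for one-step basins. The networks that give the lower bounds are built for the purpose. They have symmetric weights, no self-couplings, and the pattern as a fixed point.

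Section 2 sets up the problem and gives the example. Section 3 proves the upper bounds, starting from a cancellation argument of Kane [4]. Section 4 constructs the extremal networks, and section 5 compares our results with earlier ones. A binomial estimate is left to the appendix.

## 2. Mathematical formulation of the problem

### 2.1. The one-step basin as a polyhedron

States are vectors $x\in\{0,1\}^N$. After one update, neuron $i$ fires exactly when $\sum_jw_{ij}x_j>\theta_i$. A probe of the pattern $\xi$ has the form $x_j=\xi_j+(1-2\xi_j)z_j$, where $z\in\{0,1\}^N$ marks the flipped bits.

The condition that neuron $i$ takes the value $\xi_i$ is a linear inequality in $z$. We discard the inequalities that hold on the whole cube and write the others as

$$Az\in O,\qquad O=J_1\times\dots\times J_k.$$

Here $A$ is a real $k\times N$ matrix, and each $J_i$ is an open or closed half-line unbounded below. With $U_1,\dots,U_N$ independent and uniform on $[0,1]$, put $Z_l(t)=\mathbf 1\{U_l\le t\}$. Then

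$$f(t)=\mathbb P(AZ(t)\in O).$$

Section 3 uses nothing else about the network.

We write $D(v\|t)=v\ln\frac vt+(1-v)\ln\frac{1-v}{1-t}$. This function is jointly convex in $(v,t)$.

### 2.2. A hole that six probes miss

Divide $N=pn$ neurons into $p$ blocks of size $n=\lceil16\ln p\rceil$, and let $\xi^\mu$ be the indicator of block $\mu$. Take the weights (1)–(2) of [1] with $b=0.1$, margin $\kappa=1$, thresholds $1/N$ and zero initial weights. All connections except the self-couplings are adaptable. The margin and thresholds are those of figure 1a of [1], but the patterns and the dilution differ.

**Proposition 4.** *Every pattern is a fixed point. As $p\to\infty$, $f(t)\to1$ for each fixed $t\in[0.02,0.1]$, whereas $f(t)\to0$ for each fixed $t\in(0,0.01]$.*

*Proof.* Put $\bar x^\mu=0.8\,\xi^\mu+0.1$. Row $i$ of the weights in [1] is the unique vector in the span of the $\bar x^\mu$, restricted to $j\ne i$, such that

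$$w_i\cdot\bar x^\mu-1/N=2\xi_i^\mu-1\quad\text{for all }\mu.$$

This span consists of the vectors that are constant on blocks. By symmetry, $w_{ij}=a/(n-1)$ inside the block of $i$ and $w_{ij}=-a'/(N-n)$ outside it, where

$$0.9a-0.1a'=1+\frac1N,\qquad 0.1a-\Big(0.1+\frac{0.8}{p-1}\Big)a'=-1+\frac1N.$$

These equations give $a>1$ and $a'>0$, so the patterns are fixed points. They also give $a\to2.5$ and $a'\to12.5$.

Probe $\xi^1$ at a fixed $t\in(0,0.1]$. With probability tending to one, the mean activity outside any one block is $t+o(1)$, uniformly over blocks. A neuron then fires when the activity of its own block exceeds $5t+o(1)$.

Block 1 has activity $1-t+o(1)>5t$, so it is restored. The other $p-1$ blocks are independent. Each has activity above a fixed $v\in(t,1)$ with probability $p^{-16D(v\|t)+o(1)}$. Hence $f(t)\to1$ if $16D(5t\|t)>1$, and $f(t)\to0$ if $16D(5t\|t)<1$.

The function $16D(5t\|t)$ is convex, vanishes at $0$ and is positive afterwards, so it is increasing. Its values at $0.01$ and $0.02$ are approximately $0.66$ and $1.35$. ∎

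## 3. Bounding the probing curve

### 3.1. Two inequalities

For $y\in\mathbb R^k$, let $V(y)=\{i:y_i\notin J_i\}$ be the set of violated constraints. Let $\iota(y)$ be its least element, with $\iota(y)=\infty$ if it is empty.

Call a pair $(y,y')$ *live* if $V(y)$ and $V(y')$ are disjoint and not both empty. If a pair is not live, the segment joining its points lies entirely inside $O$ or entirely outside $O$.

The following lemma is a form of the cancellation in Kane's proof [4].

**Lemma 5.** *Let $\sigma_1,\dots,\sigma_k\in\{\pm1\}$ satisfy $\sigma_i(y_i'-y_i)\ge0$, and put $\sigma_\infty=0$. Then*

$$\mathbf 1\{(y,y')\text{ is live}\}\le\sigma_{\iota(y')}-\sigma_{\iota(y)}.$$

*Proof.* If $\iota(y)=\iota(y')$, both sides vanish. Suppose $\iota(y')<\iota(y)$. Constraint $\iota(y')$ is violated at $y'$ but not at $y$, so its sign is $+1$ and the right side is nonnegative. If the pair is live, then $\iota(y)$ is either $\infty$ or a constraint violated at $y$ but not at $y'$. In both cases $\sigma_{\iota(y)}\le0$.

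The remaining case follows by exchanging $y$ and $y'$ and reversing all signs. ∎

We also need a standard maximal inequality. Suppose $\mathbb Ee^{aX_i}\le e^{a^2v/2}$ for all $a>0$ and $1\le i\le k$. For an event $\mathcal E$ of probability $\rho>0$,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\max_iX_i\big]\le\rho\sqrt{2v\ln(k/\rho)},\qquad
\mathbb E\max_iX_i^+\le\sqrt{2v\ln(k+1)}. \tag{3}$$

Indeed, Jensen's inequality gives $\exp(a\,\mathbb E[\max_i X_i\mid\mathcal E])\le ke^{a^2v/2}/\rho$, and we optimize over $a$. The second bound follows by adding a variable equal to zero.

### 3.2. Between two probing levels

Put $\varphi(u)=u\sqrt{\ln(ek/u)}$, with $\varphi(0)=0$. This function is increasing and concave on $[0,1]$.

**Lemma 6.** *For $0<h\le t\le1/2$, the probability that $Z(t-h)$ and $Z(t+h)$ are both recalled while $Z(t)$ is not is at most $4\sqrt{h/t}\;\varphi(u(t))$.*

*Proof.* Let $m=\lfloor t/h\rfloor\ge t/(2h)$. For $1\le j\le m$, define the cells

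$$I_j^-=(t-jh,\,t-(j-1)h],\qquad I_j^+=(t+(j-1)h,\,t+jh].$$

For $\omega\in\{\pm1\}^m$, let $Z^\omega$ mark the coordinates $l$ with $U_l\in[0,t-mh]\cup\bigcup_jI_j^{\omega_j}$. Each $Z^\omega$ has the law of $Z(t)$. The joint law of $Z^\omega$ and $Z^{\omega'}$ is the same for all $\omega,\omega'$ that differ in one place. Let $P_0$ be the probability that such a pair $(AZ^\omega,AZ^{\omega'})$ is live.

Take $\omega=(-1,\dots,-1)$, and let $\omega'$ differ from it in the first place. Then

$$Z^\omega=Z(t),\qquad Z^\omega+Z^{\omega'}=Z(t-h)+Z(t+h).$$

On the event in the lemma, $AZ^\omega\notin O$, while the midpoint of $AZ^\omega$ and $AZ^{\omega'}$ lies in $O$. The pair is therefore live, and it suffices to bound $P_0$.

Given $U$, changing $\omega_j$ from $-1$ to $+1$ adds a fixed vector to $AZ^\omega$. Let $\sigma_{ij}\in\{\pm1\}$ be the signs of its coordinates, and put $\sigma_{\infty j}=0$. Choose $\omega$ uniformly at random. Lemma 5, averaged over $j$, gives

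$$P_0\le\frac2m\,\mathbb E\sum_j\omega_j\sigma_{\iota(AZ^\omega),j}
\le\frac2m\,\mathbb E\Big[\mathbf 1\{AZ^\omega\notin O\}\max_i\sum_j\omega_j\sigma_{ij}\Big].$$

For each $i$, the last sum is a sum of $m$ independent signs. By (3), $P_0\le2\sqrt{2/m}\,\varphi(u(t))$. ∎

**Proposition 7.** *Let $0<t_1<t_2=(1+\Delta)t_1\le1/2$, and let $u^*$ be the maximum of $u$ on $[t_1,t_2]$. Then*

$$u^*\le u(t_1)+u(t_2)+10\sqrt\Delta\;\varphi(u^*). \tag{4}$$

*Proof.* Let $t$ be an interior dyadic point of $[t_1,t_2]$. Bisect the interval repeatedly, keeping the half that contains $t$, until $t$ is the midpoint. Suppose $Z(t_1)$ and $Z(t_2)$ are recalled but $Z(t)$ is not. Then at some stage both endpoints are recalled and the midpoint is not.

At stage $r\ge1$, the half-length is $2^{-r}\Delta t_1$ and the midpoint is at least $t_1$. Lemma 6 gives

$$u(t)\le u(t_1)+u(t_2)+4\sqrt\Delta\,\varphi(u^*)\sum_{r\ge1}2^{-r/2}.$$

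Continuity extends this to all $t$. Since $\varphi$ is concave, the same argument applies when the pattern is drawn at random and $u$ is the averaged curve. ∎

*Proof of the upper bound in Theorem 1.* Take a geometric progression from $t_0=1/(2N)$ to $1/2$ with ratio at most $1+\Delta$, where $\Delta=1/(900\ln(eN/\epsilon))$. It needs at most $C\ln N\ln(N/\epsilon)$ points. Suppose $u\le\epsilon$ at all of them.

If $u^*>3\epsilon$ between two consecutive points, then (4) gives $u^*\le2\epsilon+u^*/3$, a contradiction.

For smaller $t$, note that $u(t)/(1-t)^N$ is a polynomial in $t/(1-t)$ with nonnegative coefficients. Hence $u(t)\le u(t_0)/(1-t_0)^N\le2\epsilon$ for $t\le t_0$. ∎

### 3.3. Probes with a fixed number of flips

To prove (1) and (2), we flip the bits one at a time in random order. This traces a path in $\mathbb R^k$, which we compare with a coarser polygonal path. We first bound the probability that a single step is live.

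**Lemma 8.** *Fix $y_0,d_1,\dots,d_m\in\mathbb R^k$ and signs $\sigma_{il}$ with $\sigma_{il}(d_l)_i\ge0$. Put $\bar\sigma_i=m^{-1}\sum_l\sigma_{il}$ and $\bar\sigma_\infty=0$. For a uniform permutation $\pi$, let*

$$X_j=y_0+d_{\pi(1)}+\dots+d_{\pi(j)},\qquad \zeta_j=\mathbb E\,\bar\sigma_{\iota(X_j)}.$$

*Then, for $0\le j<m$,*

$$\mathbb P\big((X_j,X_{j+1})\text{ is live}\big)\le\zeta_{j+1}-\zeta_j+\sqrt{\frac{2\ell}{j+1}}+\sqrt{\frac{2\ell}{m-j}}. \tag{5}$$

*Proof.* By Lemma 5, the probability is at most

$$\mathbb E\,\sigma_{\iota(X_{j+1}),\pi(j+1)}-\mathbb E\,\sigma_{\iota(X_j),\pi(j+1)}.$$

The set $S=\{\pi(1),\dots,\pi(j+1)\}$ determines $X_{j+1}$, and given $S$ the index $\pi(j+1)$ is uniform on $S$. So the first term is at most

$$\zeta_{j+1}+\mathbb E\max_i\Big(\frac1{j+1}\sum_{l\in S}\sigma_{il}-\bar\sigma_i\Big)^+.$$

Hoeffding's bound for sampling without replacement [10] shows that the variables in parentheses satisfy the hypothesis of (3) with $v=1/(j+1)$. Also $\ln(k+1)\le\ell$.

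For the second term, condition on $\{\pi(1),\dots,\pi(j)\}$. The index $\pi(j+1)$ is then uniform on the complement, which has $m-j$ elements. The same argument bounds that term below by $\zeta_j-\sqrt{2\ell/(m-j)}$. ∎

Add zero columns to $A$ until their number $n$ is a power of two, with $\max(N,2)\le n\le2N$. This does not change $f$. Put the columns in uniformly random order, and let $W(r)$ be the sum of the first $r$. Then

$$f(t)=\sum_{r=0}^nF(r)B_r(t),\qquad F(r)=\mathbb P(W(r)\in O),\qquad B_r(t)=\binom nrt^r(1-t)^{n-r}.$$

For a power of two $h\le n$, let $W_h$ be the linear interpolation of $W$ between consecutive multiples of $h$. Put $F_h(r)=\mathbb P(W_h(r)\in O)$. Thus $F_1=F$.

**Lemma 9.** *Let $h\le R\le n/4$ be powers of two. Then*

$$\sum_{r=R}^{2R-1}|F_h(r+1)-F_h(r)|\le10\sqrt{\ell R/h}, \tag{6}$$

$$|F(r)-F_h(r)|\le40\sqrt{\ell h/R}\qquad(R\le r\le2R). \tag{7}$$

*Proof.* Cut the random order into $m=n/h$ consecutive blocks of length $h$, and condition on the unordered collection of blocks. Their column sums $d_1,\dots,d_m$ appear in a uniformly random order $\pi$. With $y_0=0$, we have $W(jh)=X_j$.

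Since $O$ is convex, membership of $O$ changes at most twice along a segment. It does not change at all unless the endpoints form a live pair. Sum (5) over $R/h\le j<2R/h$. The $\zeta_j$ telescope and lie in $[-1,1]$, while $j+1$ and $m-j$ are both at least $R/h$. The left side of (6) is therefore at most $4+4\sqrt{2\ell R/h}$, which proves (6).

For (7), it suffices to prove

$$|F_h(r)-F_{2h}(r)|\le16\sqrt{\ell h/R}\qquad(2h\le R,\ R\le r\le2R) \tag{8}$$

and to sum over the smaller powers of two.

Choose an even $j$ with $R\le jh\le r\le(j+2)h\le2R$. Write $d=d_{\pi(j+1)}$ and $d'=d_{\pi(j+2)}$. Both $W_h(r)$ and $W_{2h}(r)$ have the form

$$X_j+ad+a'd',\qquad a,a'\in[0,1],\qquad a+a'=r/h-j. \tag{9}$$

Let $\bar d$ be a coordinatewise median of $d_1,\dots,d_m$. As $m$ is even, we can choose signs $\sigma_{il}$ for the vectors $d_l-\bar d$ so that $\sum_l\sigma_{il}=0$ for every $i$.

We first replace $d$ by $\bar d$ in (9). Condition on $\pi(j+2)$. Apply Lemma 8 to the other $m-1$ vectors $d_l-\bar d$, with starting point $(j+a)\bar d+a'd'$. After $j$ steps this path is at $X_j+a\bar d+a'd'$. Its next step is $d-\bar d$, so the point (9) lies on that step.

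For these $m-1$ vectors, $|\bar\sigma_i|=1/(m-1)$. By (5), the replacement changes membership of $O$ with probability at most

$$\frac2{m-1}+\sqrt{\frac{2\ell}{j+1}}+\sqrt{\frac{2\ell}{m-1-j}}\le4\sqrt{\ell h/R}.$$

Next condition on $\pi(j+1)$ instead, and replace $d'$ by $\bar d$ in the same way. The resulting point is $X_j+(r/h-j)\bar d$, whether we started from $W_h(r)$ or from $W_{2h}(r)$. Four replacements in all give (8). ∎

### 3.4. Rises and total variation

For each power of two $R\le n/4$, choose a power of two $h(R)\le R$. Define $G=F_{h(R)}$ on $[R,2R]$. These definitions agree at the endpoints, where $G=F$. Also put $G=F$ at $0$ and $1$.

Define $G$ on $[n/2,n]$ in the same way, counting from $n$ downwards. Lemma 9 applies there because $F(n-r)$ is the corresponding function for the polyhedron obtained by replacing $z$ with $\mathbf 1-z$.

Put $g(t)=\sum_rG(r)B_r(t)$. Summation by parts gives

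$$g(t)=G(0)+\sum_{r<n}\big(G(r+1)-G(r)\big)\,\mathbb P(\mathrm{Bin}(n,t)>r).$$

Each binomial tail increases from $0$ to $1$. So (6) yields

$$\int_0^1|g'|\le2+20\sum_R\sqrt{\ell R/h(R)}. \tag{10}$$

*Proof of (2).* Let $h(R)$ be the largest power of two not exceeding $\max\{1,\eta^2R/(160^2\ell)\}$. If $h(R)=1$, then $G=F$ on that range. Otherwise (7) gives $|F-G|\le\eta/4$. Hence $|f-g|\le\eta/4$ everywhere.

In both cases $R/h(R)\le C\ell/\eta^2$, so (10) is at most $C\ell\eta^{-1}\ln N$. Every $\eta$-rise of $f$ uses at least $\eta/2$ of the variation of $g$. ∎

*Proof of (1).* Let $h(R)$ be the largest power of two not exceeding $\sqrt R$. Then (10) is at most $C\sqrt\ell\,n^{1/4}$.

Write $r_*=\min(r,n-r)$. For $0<r<n$, (7) gives $|F(r)-G(r)|\le C\sqrt\ell\,r_*^{-1/4}$. The function $B_r$ is unimodal, and its maximum is at most $Cr_*^{-1/2}$ by Stirling's formula. Therefore

$$\int_0^1|f'-g'|\le C\sqrt\ell\sum_{0<r<n}r_*^{-3/4}\le C\sqrt\ell\,n^{1/4}.$$

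Adding the two bounds proves (1). ∎

The bounds on $|f-g|$ and on the variations survive averaging over patterns. So (1) and (2) hold for averaged curves too.

## 4. Explicit networks: attaining the bounds

### 4.1. Networks with a clock

We store the silent pattern $\xi=0$, so that $x=z$. Some neurons serve as inputs. For each desired inequality $a\cdot z\le a_0$ in the input bits, we use one further neuron with incoming weights $a$ and threshold $a_0$.

We add the reverse connections to make the weights symmetric. All input and unused neurons receive thresholds so large that they never fire after an update. The one-step basin is then exactly the set defined by the inequalities, and $k$ is at most their number. All our inequalities hold at $z=0$, so $\xi$ is a fixed point.

A set of $\lfloor N/2\rfloor$ inputs forms the *clock*. The fraction $T$ of flipped clock bits gives an accurate reading of $t$. Other inputs are divided into disjoint groups, and $S_g$ denotes the number of flips in group $g$.

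### 4.2. Holes

Let $N^{-1/8}\le\tau\le1/4$ and $\exp(-N^{1/10})\le\beta\le N^{1/16}$. Put $q=\lceil N^{1/8}\rceil$ and $\Lambda=\ln(q/\beta)$. For large $N$,

$$\tfrac1{16}\ln N\le\Lambda\le2N^{1/10}.$$

Take $q$ groups of size $\lambda$, where $\lambda$ is the largest integer with $q(1-\tau)^\lambda\ge\beta$. Then $q(1-\tau)^\lambda\le2\beta$ and $\Lambda/2\le\lambda\tau\le\Lambda$. The groups use at most $4N^{7/20}$ inputs. Impose

$$T-\tau(1-1/\Lambda)\le S_g\qquad(g=1,\dots,q).$$

Recall fails exactly when $T>\tau(1-1/\Lambda)$ and some group contains no flip. By Hoeffding's inequality, $T$ deviates from its mean by $\tau/\Lambda$ or more with probability at most $e^{-\sqrt N}$. Consequently,

$$\begin{aligned}
u(\tau)&\ge(1-e^{-\sqrt N})(1-e^{-\beta}),\\
u(t)&\le e^{-\sqrt N}&&\text{for }t\le\tau(1-2/\Lambda),\\
u(t)&\le q(1-t)^\lambda\le2\beta e^{-\Lambda(t/\tau-1)/2}&&\text{for }t\ge\tau.
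\end{aligned} \tag{11}$$

*Proof of the lower bound in Theorem 1.* Take $\beta=10\epsilon$, so that $\Lambda\ge c\ln(N/\epsilon)$. Since $1-e^{-10\epsilon}\ge4\epsilon$ for $\epsilon\le1/5$, (11) gives $u(\tau)>3\epsilon$. It also gives $u\le\epsilon$ outside the window

$$1-2/\Lambda<t/\tau<1+6/\Lambda.$$

Every $\epsilon$-test must meet this window. As $\tau$ ranges over $[N^{-1/8},1/4]$, we can choose $c\Lambda\ln N$ disjoint such windows. ∎

The holes can also be placed in one network. Fix $\alpha$, and choose constants $\beta$ and then $K\ge4$ sufficiently large in terms of $\alpha$. Place a hole at every point $\tau_j=N^{-1/8}(1+K/\Lambda)^{2j}\le1/4$, $j\ge0$, using separate groups and a common clock. For large $N$ there are enough neurons.

By (11), $u(\tau_j)\ge1-\alpha/2$. At $\tau_j(1+K/\Lambda)$, a union bound over the holes gives

$$u\le o(1)+2\beta\sum_{r\ge0}e^{-K(2r+1)/2}\le\alpha/2.$$

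This network therefore has

$$\text{at least }c_\alpha\ln^2N\text{ non-overlapping }(1-\alpha)\text{-rises}. \tag{12}$$

### 4.3. Teeth

Smaller and more numerous rises come from the fact that $S_g$ is an integer. Consider the single inequality $S_1/\lambda\le T$ for a group of size $\lambda$ somewhat below $\sqrt N$. Whenever the clock passes a multiple of $1/\lambda$, one more value of $S_1$ becomes acceptable. This produces order $\lambda$ rises, each of height of order $\lambda^{-1/2}$.

To make this precise, suppose recall is equivalent to $T\ge Y$, where $Y$ depends only on inputs outside the clock. Put $\delta=4N^{-1/2}$, and let $\delta<t<1-\delta$. Suppose $|\frac{d}{dt'}\mathbb P_{t'}(Y\le y)|\le H$ for all $y$ and all $|t'-t|\le\delta$. Then

$$f(t+\delta)-f(t-\delta)\ge\tfrac12\,\mathbb P_t(Y=t)-2\delta H. \tag{13}$$

To see this, keep the other inputs at noise $t$ and move only the clock from noise $t-\delta$ to $t+\delta$. The conditional probability of recall does not decrease for any value of $Y$. When $Y=t$, it increases by at least $1/2$, by Chebyshev's inequality. Moving the other inputs to $t\pm\delta$ changes each of the two probabilities by at most $\delta H$.

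Using many groups makes the teeth taller. The next lemma is proved in the appendix.

**Lemma 10.** *Let $L\ge5$, and let $s_0\ge8L$ and $\lambda\ge4s_0$ be integers. There are integers $q\le e^{2L}$ and $M$ with $qM\le e^{3L}$, and a function $\chi$, with these properties.*

1. *The function $\chi$ is a maximum of $M$ affine functions with slopes at least $1/(2\lambda)$, and $\chi(0)\le0$.*
2. *For each integer $s\in[s_0,2s_0]$, the number $t_s=\chi(s)$ lies in $[s/(2\lambda),s/\lambda]$.*
3. *For these $s$, independent variables $S_1,\dots,S_q\sim\mathrm{Bin}(\lambda,t_s)$ satisfy $\mathbb P(\max_gS_g=s)\ge c\sqrt{L/s_0}$.*

By Stirling's formula, properties 1–3 also hold with $q=M=1$, $\chi(s)=s/\lambda$ and $L=1$. This is the single inequality described above.

*Proof of the lower bound in Theorem 2.* If $k\ge e^{15}$, apply Lemma 10 with $L=\frac13\ln\min(k,N^{1/4})$. Otherwise use the single inequality, with $L=1$. In both cases $L\ge c\ell$ and $qM\le\min(k,N^{1/4})$.

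Put $s_0=\lfloor c_1\sqrt N\rfloor$ and $\lambda=4s_0$, where $c_1$ is a small absolute constant. Take $q$ groups of size $\lambda$, and impose the $qM$ linear inequalities that express

$$T\ge Y:=\chi(\max_gS_g).$$

For large $N$ there are enough neurons. The points $t_s$ with $s_0\le s<2s_0$ lie in $[1/8,\,1/2-1/\lambda]$ and are at least $1/(2\lambda)$ apart. For small $c_1$, the intervals $[t_s-\delta,t_s+\delta]$ are thus disjoint and contained in $[1/10,1/2]$.

To bound $H$, differentiate the binomial law. For any integer $r$,

$$0\le-\frac d{dt}\mathbb P_t(\max_gS_g\le r)
=\sum_g\mathbb E\Big[\frac{S_g-\lambda t}{t(1-t)}\,\mathbf 1\{g\text{ is the only group with }S_g>r\}\Big].$$

The events on the right are disjoint. So (3) bounds the sum by $C\sqrt{\lambda\ln(q+1)}\le C\sqrt{\lambda L}$ on $[1/10,1/2]$.

By (13), the rise across each interval is at least

$$c\sqrt{L/s_0}-C\delta\sqrt{\lambda L}\ge(c-Cc_1)\sqrt{L/s_0}.$$

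Choose $c_1$ small and sum over the $s_0$ intervals. The total variation is at least $c\sqrt{Ls_0}\ge cN^{1/4}\sqrt\ell$. ∎

### 4.4. Teeth on many scales

*Proof of the lower bound in Theorem 3.* By (12), we may assume that $\eta$ is smaller than any chosen absolute constant. Put

$$L=\frac\alpha6\ln N,\qquad s_0=\lfloor c_2L/\eta^2\rfloor,$$

where $c_2\le1$ is a small absolute constant. For small $\eta$ we have $8L\le s_0\le LN^{1/2-2\alpha}$.

For each $j\ge1$ with $\gamma_j:=100^j\le N^{\alpha/2}$, build a copy of the construction in section 4.3 with group size $\lambda_j=4s_0\gamma_j$. The copies have separate groups and share the clock. The points $t_s$ of copy $j$ lie in $[1/(8\gamma_j),\,1/(2\gamma_j)]$.

Give copy $j$ a further set $\Gamma_j$ of $\gamma_j$ inputs. Call the copy *active* when exactly one of these inputs is flipped. We enforce its inequalities only when it is active. To do so, replace each inequality $a\cdot z\le a_0$ by the $\gamma_j$ inequalities

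$$a\cdot z\le a_0+K\Big(1-z_l+\sum_{l'\in\Gamma_j\setminus\{l\}}z_{l'}\Big),\qquad l\in\Gamma_j,$$

with $K$ sufficiently large.

There are at most $2N^\alpha$ inequalities in total. The number of inputs outside the clock is

$$n'\le Cs_0N^{5\alpha/6}\le CLN^{1/2-7\alpha/6}.$$

So the network fits, and recall again has the form $T\ge Y$.

At noise $t$, copy $i$ is active with probability $\gamma_it(1-t)^{\gamma_i-1}$. Let $t$ be one of the points $t_s$ of copy $j$. This probability is then:

- at least $1/16$ for $i=j$;
- at most $100^{i-j}/2$ for $i<j$;
- at most $4/(\gamma_it)\le32\cdot100^{j-i}$ for $i>j$.

By independence, copy $j$ is the only active one with probability at least $1/32$. Lemma 10 now gives

$$\mathbb P_t(Y=t)\ge c\sqrt{L/s_0}\ge4\eta,$$

provided $c_2$ is small enough.

For any event depending on $n'$ bits, the Cauchy–Schwarz inequality bounds the derivative of its probability by $\sqrt{n'/(t(1-t))}$. In our range $t\ge cN^{-\alpha/2}$, so

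$$\delta H\le C\sqrt L\,N^{-1/4-\alpha/3}=o(\eta).$$

By (13), every interval $[t_s-\delta,t_s+\delta]$ is an $\eta$-rise. These intervals are disjoint: different copies occupy separated ranges, and within a copy the spacing is at least $N^{-1/2+3\alpha/2}/(8L)\gg\delta$.

There are at least $c_\alpha\ln N$ copies, each with at least $s_0$ rises. This gives $c_\alpha\eta^{-2}\ln^2N$ rises. ∎

### 4.5. Two updates

The restriction to one update is essential. Keep the clock, and take $m=\lfloor c\sqrt N\rfloor$ neurons, of which the $r$th fires when $T>r/(2m)$. Add a neuron that receives them with weights $+1,-1,+1,\dots$ and has threshold $1/2$.

After two updates, every neuron except possibly the last is silent. The last one fires exactly when the original clock exceeded an odd number of the $m$ levels. For small $c$, Chebyshev's inequality shows that the two-step probing curve has order $\sqrt N$ rises of height $0.9$. Its total variation is thus of order $\sqrt N$ as well.

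If we keep only two adjacent levels, we obtain a single hole of width of order $N^{-1/2}$ in any chosen position. So for fixed $\epsilon\le1/5$, an $\epsilon$-test for two-step recall needs at least order $\sqrt N$ points.

## 5. Relation to earlier work

For any subset of the cube, the Cauchy–Schwarz bound used above gives $|f'(t)|\le\sqrt{N/(t(1-t))}$. Majority shows that this pointwise bound has the right order even for one halfspace. For a monotone set, the total variation is at most one. Our results concern the intermediate case, where the weights have both signs and the curve may turn many times.

The closest results concern sensitivity at a fixed product measure. Peres [5] proved that a halfspace has noise sensitivity $O(\sqrt\varepsilon)$ at noise rate $\varepsilon$, by grouping coordinates into random blocks. Kane [4] proved the bound $O(\sqrt{\varepsilon\ln k})$ for intersections of $k\ge2$ halfspaces, and the bound $O(\sqrt{N\ln k})$ on their average sensitivity. His method was extended to anticoncentration by O'Donnell, Servedio and Tan [6], and thresholds of halfspaces are treated in [7]. Inserting the average sensitivity bound into Russo's formula does not improve on order $\sqrt N$ for the variation.

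Lemma 5 and the estimate of $P_0$ in Lemma 6 follow Kane's argument, and the random blocks are Peres's device. What we add is control of the drift caused by changing the bias. This comes from the convexity and bisection argument of Proposition 7 and the median replacement in Lemma 9. For one constraint, Lemma 8 is related to the level-crossing estimates for random walks of Erdős and Hunt [8] and of Siegmund-Schultze and von Weizsäcker [9].

The groups in section 4.2 are the tribes of Ben-Or and Linial [11]. Sawtooth behaviour of binomial probabilities is familiar from confidence intervals [12], where a threshold moves with the parameter. In section 4.3 a fixed network produces that moving threshold from its own clock.

## 6. Conclusion

Successful probes at a few noise levels do not establish recall at all smaller levels, even for the weights of [1]. The method can be turned into a guarantee for arbitrary weights by probing along a geometric progression. At fixed tolerance this takes order $\ln^2N$ levels, and no choice of levels does better by more than a constant factor. The worst-case order of the total variation is $N^{1/4}\sqrt{\ln N}$.

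These are asymptotic worst-case statements, and we have not optimized the constants. They do not contradict the curves computed in [1] for random patterns on 256 neurons.

## Appendix. Proof of Lemma 10

For real $s\in[0,\lambda]$, let $\tau(s)$ be the smallest $t\ge0$ with $\lambda D(s/\lambda\|t)\le L$. Joint convexity of $D$ makes $\tau$ convex, and $\tau(0)=0$. Thus $\psi(s)=s-\lambda\tau(s)$ is concave and nonnegative.

For $0<t\le v\le1/2$,

$$\frac{(v-t)^2}{2v}\le D(v\|t)=\int_t^v\frac{v-y}{y(1-y)}\,dy\le\frac{(v-t)^2}t.$$

For $s\in[s_0,2s_0]$ we have $\lambda D(s/\lambda\|\tau(s))=L$. Since $s\ge8L$, it follows that

$$\sqrt{Ls/2}\le\psi(s)\le\sqrt{2Ls}\le s/2. \tag{A.1}$$

Divide $[s_0,2s_0]$ into $M=\lceil2L\rceil$ equal intervals. Let $\chi$ be the maximum of the $M$ lines that interpolate $\tau$ at the ends of these intervals. By convexity, $\chi(0)\le0$, and all slopes are at least $\tau(s_0)/s_0\ge1/(2\lambda)$. This is property 1. On $[s_0,2s_0]$, the function $\chi$ is the polygonal interpolant of $\tau$, so $\chi\ge\tau$ there.

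Let $s$ lie in one of these intervals, $[a,a']$. Concavity and nonnegativity of $\psi$ give

$$\psi(a)\ge\frac as\,\psi(s),\qquad\psi(a')\ge\frac{\lambda-a'}{\lambda-s}\,\psi(s).$$

Both factors are at least $1-1/M$. Hence

$$(1-1/M)\,\psi(s)\le s-\lambda t_s\le\psi(s). \tag{A.2}$$

Together with (A.1), this proves property 2.

For $\tau(s)\le t\le t_s$,

$$|\partial_tD(s/\lambda\|t)|=\frac{s/\lambda-t}{t(1-t)}\le\frac{4\psi(s)}s.$$

Using (A.1) and (A.2) again, we obtain

$$L\ge\lambda D(s/\lambda\|t_s)\ge L-\frac{4\psi(s)^2}{Ms}\ge L-4.$$

Now let $s$ be an integer and $S\sim\mathrm{Bin}(\lambda,t_s)$. Stirling's formula gives

$$c\,e^{-L}s^{-1/2}\le\mathbb P(S=s)\le C\,e^{-L}s^{-1/2}.$$

For $r\ge s$, the ratio $\mathbb P(S=r+1)/\mathbb P(S=r)$ is at most $\lambda t_s/s$. Therefore

$$\mathbb P(S\ge s)\le\frac s{s-\lambda t_s}\,\mathbb P(S=s)\le\frac{Ce^{-L}}{\sqrt L}.$$

Chernoff's bound also gives $\mathbb P(S\ge s)\le e^{4-L}<1/2$.

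Take $q=\lceil\sqrt L\,e^L\rceil$. For $L\ge5$ we have $q\le e^{2L}$ and $qM\le e^{3L}$. The two tail bounds imply $\mathbb P(S<s)^{q-1}\ge c$. Finally,

$$\mathbb P(\max_gS_g=s)\ge q\,\mathbb P(S=s)\,\mathbb P(S<s)^{q-1}\ge c\sqrt{L/s_0},$$

which is property 3. ∎
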